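\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\nm}[1]{[\![#1]\!]}

\title{A Short Convergence Proof for Push-ASGD\\ over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Push-ASGD combines push-sum averaging, gradient tracking and recursive momentum to solve
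stochastic non-convex problems over time-varying directed networks. Chen, Hashemi and Vikalo
obtained its $\cO(1/\epsilon^{1.5})$ oracle complexity by solving four coupled error
recursions. We give a short, self-contained proof of their main theorem in which this system
is replaced by one scalar inequality. A single random vector drives both the estimation error
and the disagreement between the nodes, and the network feeds at most one eighth of a bound on
its size back into that bound. The resulting theorem allows more step sizes than the original
and has a smaller right-hand side, constants included. It also gives asymptotic linear speedup
in the number of nodes. With geometric weights in time, the same argument recovers their result
under the Polyak--\L{}ojasiewicz condition.
\end{abstract}

\section{Introduction}

We consider $n\ge2$ nodes that communicate over directed graphs
$\mathcal G(t)=(\{1,\dots,n\},\mathcal E(t))$, where $(j,i)\in\mathcal E(t)$ means that $j$ can
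transmit to $i$ in round $t$. Together they seek a stationary point of the problem
\begin{equation}
\min_{\bx\in\R^d}\Big[f(\bx):=\frac1n\sum_{i=1}^n f_i(\bx)\Big].
\end{equation}
The function $f_i$ is smooth, possibly non-convex, and available only to node $i$, through noisy
gradients. Chen, Hashemi and Vikalo \cite{chv} introduced the Push-ASGD algorithm for this
setting. Their main result \cite[Theorem~1]{chv} is an explicit bound on the mean squared
gradient norm over $T$ rounds, which becomes $\cO(T^{-2/3})$ for suitable parameters. Our
purpose is to prove that bound more simply, for the same algorithm and under the same
assumptions.

\begin{table}[t]
\centering\small
\caption{Analyses of gradient tracking with recursive momentum. Each also uses a descent
inequality and a mixing property of the network.}\label{tb}
\smallskip
\begin{tabular}{@{}llp{6.3cm}@{}}\toprule
Analysis & Network & Estimates that are combined\\\midrule
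GT-HSGD \cite{xkk} & static, doubly stochastic &
 consensus, tracking, local estimation and averaged estimation errors\\
Push-ASGD \cite{chv} & time-varying, directed &
 the same four, and the gap between two network averages\\
ASPP \cite{dxt} & static, directed &
 consensus, tracking and averaged estimation errors, and displacement\\
Push-ASGD (here) & time-varying, directed &
 one for the network (Lemma~\ref{lem:net}) and one for the estimator (Lemma~\ref{lem:est})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work and significance}

The components of Push-ASGD are push-sum \cite{kdg,no}, its combination with gradient tracking
\cite{nos,ss}, and the recursive momentum estimator \cite{co,tppn}. The proof in \cite{chv}
follows the plan that Xin, Khan and Kar \cite{xkk} developed for a fixed doubly stochastic
matrix. Four squared errors each receive a one-step recursion, and the recursions are summed and
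substituted into one another. To handle directed graphs, \cite{chv} also imports a sequence of
stochastic vectors $\phi_t$ and a contraction lemma from \cite{nnn}, and then estimates the
distance between the $\phi_t$-weighted average and the ordinary one. We know of no other proof
of the theorem.

The closest later analysis is that of Dong, Xia and Tao \cite{dxt}, who treat a Push--Pull
method with recursive momentum on a static digraph (Table~\ref{tb}). They prove linear speedup
for it and point out that \cite{chv} does not do so for Push-ASGD. On time-varying digraphs,
plain stochastic Push--Pull can fail to have linear speedup \cite{whay}. A one-step Lyapunov
analysis is available for convex objectives and time-varying doubly stochastic weights
\cite{alg}. These results do not cover Push-ASGD.

Several ideas that we use are known. Bounding norms of whole trajectories and closing a loop of
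gain less than one is the small-gain method of Nedi\'c, Olshevsky and Shi \cite{nos}, who also
use geometric weights in time. Unrolling the mixing recursions, and controlling the errors by the
displacement of the iterates, both appear in \cite{dxt}. Lin and Liu \cite[Proposition~2]{ll}
showed that $\phi_t$ is just the normalized vector of push-sum weights. Our Lemma~\ref{lem:mix}
is a version of the weighted contraction in \cite{nnn}. The descent inequality and the variance
recursion are standard \cite{co,page,xkk}. We prove all of these facts in the form needed. The
contributions are the following.

1.~We reduce the analysis to one scalar inequality. The tracker's input and the estimation error
are both expressed through one random vector. The estimation errors of distinct nodes are exactly
uncorrelated, so the averaged error needs no recursion of its own; compare
\cite[Remark~5]{xkk} and \cite[Lemma~3]{chv}. The models and the trackers obey the same linear
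recursion, so one estimate serves for both. No second network average is needed.

2.~We obtain a stronger statement. It implies \cite[Theorem~1]{chv} with the original constants
(Corollary~\ref{cor:orig}), its steady-state error does not depend on the graphs, and it gives
asymptotic linear speedup (Corollary~\ref{cor:rate}).

3.~As a by-product, we recover \cite[Theorem~2]{chv} without the $4\times4$ matrix whose
spectral radius, determinant and adjugate are estimated there.

\section{Preliminaries}

Node $i$ draws $b\ge1$ initial samples $\xi^i_{0,1},\dots,\xi^i_{0,b}$ and then a fresh sample
$\xi^i_t$ in each round $t\ge0$. Let $\F_t$ be generated by all the initial samples and all
$\xi^i_s$ with $s<t$. The assumptions are those of \cite{chv}.

\begin{assumption}\label{a1}
All samples are independent. For all $i,t$ and square-integrable $\F_t$-measurable
$\bx,\bx'\in\R^d$,
\begin{gather*}
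\E[\nabla f_i(\bx,\xi^i_t)\mid\F_t]=\nabla f_i(\bx),\qquad
\E\|\nabla f_i(\bx,\xi^i_t)-\nabla f_i(\bx)\|^2\le\nu_i^2,\\
\E\|\nabla f_i(\bx,\xi^i_t)-\nabla f_i(\bx',\xi^i_t)\|^2\le L^2\,\E\|\bx-\bx'\|^2 .
\end{gather*}
The initial samples likewise give unbiased gradients of variance at most $\nu_i^2$. We write
$\bar\nu^2=\frac1n\sum_i\nu_i^2$.
\end{assumption}

By Jensen's inequality, each $\nabla f_i$ is $L$-Lipschitz, and hence so is $\nabla f$.

\begin{assumption}\label{a2}
$f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The graphs $\mathcal G(t)$ form a fixed sequence and each is strongly connected. The column
stochastic matrix $W^{(t)}$ has entries $w^{(t)}_{ij}=1/(d_j^{out,t}+1)$ if
$(j,i)\in\mathcal E(t)$ or $i=j$, and $0$ otherwise, where $d_j^{out,t}$ is the out-degree of $j$.
\end{assumption}

\section{The Push-ASGD Algorithm}

We stack local vectors as $\ba=(\ba^1,\dots,\ba^n)\in\R^{nd}$ and write
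$\bar\ba=\frac1n\sum_i\ba^i\in\R^d$ and $(W^{(t)}\ba)^i=\sum_jw^{(t)}_{ij}\ba^j$. Given a
deterministic starting point $\bar\bx_0$, the algorithm of \cite{chv} sets
\[
\bx^i_0=\bz^i_0=\bar\bx_0,\qquad y^i_0=1,\qquad
\bg^i_0=\bv^i_0=\frac1b\sum_{k=1}^b\nabla f_i(\bar\bx_0,\xi^i_{0,k}).
\]
With step size $\alpha>0$ and momentum parameter $\beta\in(0,1)$, it then iterates
\begin{align}
\bx_{t+1}&=W^{(t)}(\bx_t-\alpha\bg_t),\qquad y_{t+1}=W^{(t)}y_t,\qquad
 \bz^i_{t+1}=\bx^i_{t+1}/y^i_{t+1},\label{eq:x}\\
\bv^i_{t+1}&=\nabla f_i(\bz^i_{t+1},\xi^i_t)
 +(1-\beta)\big(\bv^i_t-\nabla f_i(\bz^i_t,\xi^i_t)\big),\label{eq:v}\\
\bg_{t+1}&=W^{(t)}(\bg_t+\bv_{t+1}-\bv_t).\label{eq:g}
\end{align}
Here $\bz^i_t$ is the local model, $\bg^i_t$ is the gradient tracker, and $\bv^i_t$ estimates the
local gradient with error
\[
\be^i_t=\bv^i_t-\nabla f_i(\bz^i_t).
\]
By induction all iterates are square-integrable, and $\bv_t$, $\bg_t$ and $\bz_{t+1}$ are
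$\F_t$-measurable. Since $W^{(t)}$ preserves sums,
\begin{equation}\label{eq:avg}
\textstyle\sum_iy^i_t=n,\qquad \bar\bg_t=\bar\bv_t,\qquad
\bar\bx_{t+1}=\bar\bx_t-\alpha\bar\bv_t .
\end{equation}

\section{Convergence Analysis}

Put $|\ba|^2=\frac1n\sum_i\|\ba^i\|^2$. Inside $|\cdot|$, a vector of $\R^d$ stands for $n$ copies
of itself. We measure disagreement at time $t$ by the seminorm $D_t$ given by
\begin{equation}\label{eq:D}
D_t(\ba)^2=\frac1n\sum_iy^i_t\Big\|\frac{\ba^i}{y^i_t}-\bar\ba\Big\|^2
=\frac1n\sum_i\frac{\|\ba^i\|^2}{y^i_t}-\|\bar\ba\|^2 .
\end{equation}
With $\kappa=\sup_{t,i}1/y^i_t\ge1$, the two expressions give, respectively,
\begin{equation}\label{eq:compare}
|\bz_t-\bar\bx_t|\le\sqrt\kappa\,D_t(\bx_t),\qquad D_t(\ba)\le\sqrt\kappa\,|\ba| .
\end{equation}
Call $\delta\in(0,1)$ a \emph{contraction factor} if
\begin{equation}\label{eq:contract}
D_{t+1}(W^{(t)}\ba)\le\delta\,D_t(\ba)\qquad\text{for all $t$ and $\ba$.}
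\end{equation}
Lemma~\ref{lem:mix} shows that $\kappa$ is finite and that contraction factors exist. Finally, let
\[
H=\E|\bg_0-\bar\bg_0|^2,\qquad \sigma=\frac13\Big(\frac4n+\beta\Big)<1 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\delta$ be any contraction factor, and let
\begin{equation}\label{eq:steps}
0<\alpha\le\bar\alpha:=\min\Big\{\frac1{4L},\ \frac{(1-\delta)^2}{40\,\kappa\delta^2L}\Big\},
\qquad \frac{48L^2\alpha^2}{n}\le\beta<1 .
\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2\le
\frac{2\E[f(\bar\bx_0)-f(\bar\bx_T)]}{\alpha T}+\frac{2\E\|\bar\be_0\|^2}{\beta T}
+4\sigma\beta\bar\nu^2+\frac{128\,\sigma\kappa\delta^2\alpha^2L^2H}{(1-\delta^2)^3\beta T}.
\end{equation}
\end{theorem}

The theorem of \cite{chv} is stated in terms of $Y_t=\mathrm{diag}(y_t)$ and stochastic vectors
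$\phi_t$ satisfying $\phi_{t+1}^\top Y_{t+1}^{-1}W^{(t)}Y_t=\phi_t^\top$. Its constants are
$\|Y^{-1}\|=\kappa$,
\begin{equation}\label{eq:theirs}
\phi_m=\frac d{\inf_{t,i}\phi^i_t},\qquad
\delta^2=\sup_t\Big(1-\frac{\min_i\phi^i_{t+1}}{(n-1)^2n^{2(n+2)}\max_i\phi^i_t}\Big),
\end{equation}
and $H_\phi=\E\sum_i\phi^i_0\|\bg^i_0-\sum_j\phi^j_0\bg^j_0\|^2$, which is written
$\E\mathfrak L^2(\mathbf h_0,\phi_0)$ there. The next corollary is that theorem, with two of its
three upper bounds on $\alpha$ removed because they are not needed.\footnote{Averages are vectors
of $\R^d$, as in the proof of \cite[Corollary~1.1]{chv}. Reading $\bar\be_0$ as $n$ stacked copies
would only enlarge the right-hand side.}

\begin{corollary}[Theorem 1 of \cite{chv}]\label{cor:orig}
Let Assumptions \ref{a1}--\ref{a3} hold, take $\phi_m$ and $\delta$ from \eqref{eq:theirs}, and let
\[
0<\alpha\le\frac{(1-\delta^2)^2}{48\delta^2\kappa\sqrt{(2L^2+8L^4)\phi_m(n+1)}},\qquad
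48L^2\alpha^2\le\beta<1 .
\]
Then
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2
&\le\frac{2\E[f(\bar\bx_0)-f(\bar\bx_T)]}{\alpha T}+\frac{2\E\|\bar\be_0\|^2}{\beta T}
 +4\beta\bar\nu^2\\
&\quad+\frac{16\delta^2\alpha^2L^2\phi_m(n+1)}{(1-\delta^2)^4}
 \Big(\frac{48}{\beta n^2}+\frac4n\Big)
 \Big\{\frac{1-\delta^2}TH_\phi+48\delta^2\kappa^2\beta^2n\bar\nu^2\\
&\hspace{3.5cm}+48\delta^2\kappa^2L^2
 \Big[\frac\beta T\E\|\be_0\|^2+2\beta^3n\bar\nu^2\Big]\Big\}.
\end{align*}
\end{corollary}

The factors $1/n$ in \eqref{eq:steps} and in $\sigma$ also give the leading term known for static
networks \cite{xkk,dxt}.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{a1}--\ref{a3} hold. For $T>\sqrt n$, take
$\alpha=\min\{\bar\alpha,\,n^{2/3}/(7LT^{1/3})\}$, $\beta=n^{1/3}/T^{2/3}$ and
$b=\lceil T^{1/3}/n^{2/3}\rceil$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2\le
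\frac{14L(f(\bar\bx_0)-f^*)+8\bar\nu^2}{(nT)^{2/3}}+\cO\Big(\frac1T\Big).
\]
\end{corollary}

Each node makes $b+2T$ oracle queries. For small $\epsilon$, therefore,
$\cO(1/(n\epsilon^{1.5}))$ queries per node bring the left-hand side below $\epsilon$. The speedup
is asymptotic: the $\cO(1/T)$ term involves $\kappa$ and $1/(1-\delta)$, which can be
exponentially large in $n$.

The method extends to the Polyak--\L{}ojasiewicz (PL) setting.

\begin{assumption}\label{a4}
There is $\mu>0$ with $\|\nabla f(\bx)\|^2\ge2\mu(f(\bx)-f^*)$ for all $\bx$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\delta$ be a contraction factor. Suppose that
\eqref{eq:steps} holds with $120$ in place of $40$, and that $\alpha\mu\le2\min\{\beta,1-\delta\}$.
Then there is a constant $K$, independent of $T$, such that
\[
\E f(\bar\bx_T)-f^*\le K\Big(1-\frac{\alpha\mu}4\Big)^T+\frac{30\,\sigma\beta\bar\nu^2}\mu
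\qquad\text{for all }T\ge1 .
\]
\end{theorem}

Appendix~\ref{app:pl} checks that this implies \cite[Theorem~2]{chv}.

\subsection{Sketch of the proof}

Fix $T$. For a random sequence of scalars or vectors, let
\[
\nm{\ba_t}=\Big(\frac1T\sum_{t=0}^{T-1}\E|\ba_t|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. We use three numbers:
\begin{enumerate}
\item $V=\nm{\bar\bv_t}$, the size of the average search direction;
\item $C=\big(\frac1T\sum_{t=0}^{T}\E|\bz_t-\bar\bx_t|^2\big)^{1/2}$, the consensus error, with
$t=T$ included;
\item $R=\beta\bar\nu+\alpha LV+2LC$, which bounds what the fresh samples add to the estimator.
\end{enumerate}
The lemmas below hold under Assumptions \ref{a1} and \ref{a3}, for all $\alpha>0$ and
$\beta\in(0,1)$. The first concerns the graphs alone.

\begin{lemma}\label{lem:mix}
We have $\kappa\le n^{n-1}$, and every $\delta\in(0,1)$ with $1-\delta^2\le1/(\kappa n^3)$ is a
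contraction factor.
\end{lemma}

The second bounds the consensus error by the increments of the estimator. For a contraction
factor $\delta$, put
\[
\gamma=\frac\delta{1-\delta},\qquad \theta=\alpha L\kappa\gamma^2,\qquad
I=\alpha L\gamma\sqrt{\frac{\kappa H}{(1-\delta^2)T}} .
\]

\begin{lemma}\label{lem:net}
$LC\le I+\theta\,\nm{\bv_{t+1}-\bv_t}$.
\end{lemma}

The third bounds those increments, and the error of the search direction, by $R$.

\begin{lemma}\label{lem:est}
$\displaystyle \nm{\bv_{t+1}-\bv_t}\le\frac52R$\quad and\quad
$\displaystyle \nm{\bar\bv_t-\nabla f(\bar\bx_t)}^2\le
\frac{2\E\|\bar\be_0\|^2}{\beta T}+\frac{3\sigma}{2\beta}R^2$.
\end{lemma}

Condition \eqref{eq:steps} gives $\theta\le1/40$. The two lemmas then give $2LC\le2I+R/8$, that is,
\begin{equation}\label{eq:loop}
R\le\beta\bar\nu+\alpha LV+2I+\tfrac18R .
\end{equation}
This is the only inequality that has to be solved. Inserting its solution into the descent
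inequality for $f$ proves Theorem~\ref{thm:main}. The complete proof is in
Appendices \ref{app:mix}--\ref{app:main}.

\section{Conclusion}

The convergence of Push-ASGD follows from one estimate for the network and one for the gradient
estimator, joined by \eqref{eq:loop}. This recovers both theorems of \cite{chv} and adds
asymptotic linear speedup. We have not tried to optimize the dependence on the graphs. The
algorithm is unchanged, and we refer to \cite{chv} for experiments.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Every positive weight is at least $1/n$, so the self-loops give $y^i_t\ge n^{-t}$. If $t\ge n-1$,
choose $j$ with $y^j_{t-n+1}\ge1$. From that time on, the set of nodes reached from $j$ grows in
every round until it contains all nodes, so $y^i_t\ge n^{-(n-1)}$ for every $i$. Hence
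$\kappa\le n^{n-1}$.

Fix $t$ and $\ba$, and put $\bu^j=\ba^j/y^j_t$ and $\bu_+^i=(W^{(t)}\ba)^i/y^i_{t+1}$. Then
$\bu^i_+$ is the mean of the $\bu^j$ with weights $w^{(t)}_{ij}y^j_t$. These weights sum to
$y^i_{t+1}$ over $j$ and to $y^j_t$ over $i$. Expanding the squares and using \eqref{eq:D} gives
\[
D_t(\ba)^2-D_{t+1}(W^{(t)}\ba)^2=\frac1n\sum_{i,j}w^{(t)}_{ij}y^j_t\|\bu^j-\bu^i_+\|^2
\ge\frac S{\kappa n^2},\qquad S:=\sum_{w^{(t)}_{ij}>0}\|\bu^j-\bu^i_+\|^2 .
\]
The pairs in $S$ are the edges of a bipartite graph on $2n$ vertices. This graph is connected,
because $\mathcal G(t)$ is strongly connected and $w^{(t)}_{ii}>0$. Cauchy--Schwarz along a simple
path gives $\|\bu^j-\bu^k\|^2\le2nS$ for all $j,k$. Therefore
\[
D_t(\ba)^2=\frac1{2n^2}\sum_{j,k}y^j_ty^k_t\|\bu^j-\bu^k\|^2\le nS,
\]
and so $D_{t+1}(W^{(t)}\ba)^2\le\big(1-1/(\kappa n^3)\big)D_t(\ba)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

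Suppose nonnegative random variables satisfy $p_{t+1}\le\delta(p_t+q_t)$. Then
$p_t\le\delta^tp_0+\sum_{k\ge1}\delta^kq_{t-k}$, where $q_s=0$ for $s<0$. By the triangle
inequality,
\begin{equation}\label{eq:filter}
\Big(\frac1T\sum_{t=0}^T\E p_t^2\Big)^{1/2}\le
\sqrt{\frac{\E p_0^2}{(1-\delta^2)T}}+\gamma\nm{q_t}.
\end{equation}
By \eqref{eq:compare} and \eqref{eq:contract}, the updates \eqref{eq:x} and \eqref{eq:g} both have
this form:
\[
D_{t+1}(\bx_{t+1})\le\delta\big(D_t(\bx_t)+\alpha D_t(\bg_t)\big),\qquad
D_{t+1}(\bg_{t+1})\le\delta\big(D_t(\bg_t)+\sqrt\kappa\,|\bv_{t+1}-\bv_t|\big).
\]
Moreover $D_0(\bx_0)=0$ and $\E D_0(\bg_0)^2=H$. Using \eqref{eq:compare} and then
\eqref{eq:filter} twice,
\[
C\le\sqrt\kappa\,\gamma\alpha\,\nm{D_t(\bg_t)}
\le\sqrt\kappa\,\gamma\alpha\Big(\sqrt{\frac H{(1-\delta^2)T}}
+\gamma\sqrt\kappa\,\nm{\bv_{t+1}-\bv_t}\Big).
\]
Multiply by $L$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

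Define
\[
\br^i_t=\nabla f_i(\bz^i_{t+1},\xi^i_t)-\nabla f_i(\bz^i_t,\xi^i_t)
+\beta\big(\nabla f_i(\bz^i_t,\xi^i_t)-\nabla f_i(\bz^i_t)\big).
\]
By \eqref{eq:avg},
$\bz_{t+1}-\bz_t=(\bz_{t+1}-\bar\bx_{t+1})-\alpha\bar\bv_t-(\bz_t-\bar\bx_t)$. Assumption~\ref{a1}
therefore gives
\begin{equation}\label{eq:r}
\nm{\br_t}\le L\nm{\bz_{t+1}-\bz_t}+\beta\bar\nu\le R .
\end{equation}
Since $\E[\br^i_t\mid\F_t]=\nabla f_i(\bz^i_{t+1})-\nabla f_i(\bz^i_t)$, the update \eqref{eq:v}
can be written in two ways:
\begin{equation}\label{eq:two}
\bv_{t+1}-\bv_t=\br_t-\beta\be_t,\qquad
\be_{t+1}=(1-\beta)\be_t+\big(\br_t-\E[\br_t\mid\F_t]\big).
\end{equation}
The last bracket is centered given $\F_t$, and centering does not increase second moments. Hence
$\E|\be_{t+1}|^2\le(1-\beta)\E|\be_t|^2+\E|\br_t|^2$. Unrolling this and averaging over $t<T$ gives
\begin{equation}\label{eq:e}
\nm{\be_t}^2\le\min\Big\{1,\frac1{\beta T}\Big\}\E|\be_0|^2+\frac{R^2}\beta .
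\end{equation}
As $\E|\be_0|^2\le\bar\nu^2\le(R/\beta)^2$, we get $\beta\nm{\be_t}\le\sqrt2R$. The first identity
in \eqref{eq:two} now gives $\nm{\bv_{t+1}-\bv_t}\le(1+\sqrt2)R\le\frac52R$.

Given $\F_t$, the vectors $\br^1_t,\dots,\br^n_t$ are independent. For $i\ne j$ the second identity
in \eqref{eq:two} thus gives
$\E\langle\be^i_t,\be^j_t\rangle=(1-\beta)^{2t}\,\E\langle\be^i_0,\be^j_0\rangle=0$. Consequently
\[
\E\|\bar\be_t\|^2=\tfrac1n\E|\be_t|^2\qquad\text{for all }t\ge0 .
\]
By smoothness, $\|\bar\bv_t-\nabla f(\bar\bx_t)\|\le\|\bar\be_t\|+L|\bz_t-\bar\bx_t|$. With
\eqref{eq:e} and $LC\le R/2$, we conclude that
\[
\nm{\bar\bv_t-\nabla f(\bar\bx_t)}^2\le\frac2n\nm{\be_t}^2+2L^2C^2
\le\frac{2\E\|\bar\be_0\|^2}{\beta T}+\Big(\frac2{n\beta}+\frac12\Big)R^2 .
\]
The last coefficient equals $3\sigma/(2\beta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Smoothness and \eqref{eq:avg} give
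$f(\bar\bx_{t+1})\le f(\bar\bx_t)-\alpha\langle\nabla f(\bar\bx_t),\bar\bv_t\rangle
+\frac12\alpha^2L\|\bar\bv_t\|^2$. Writing the inner product in terms of squared norms and using
$\alpha L\le\frac14$,
\begin{equation}\label{eq:descent}
f(\bar\bx_{t+1})\le f(\bar\bx_t)-\frac\alpha2\|\nabla f(\bar\bx_t)\|^2
+\frac\alpha2\Big(\|\bar\bv_t-\nabla f(\bar\bx_t)\|^2-\frac34\|\bar\bv_t\|^2\Big).
\end{equation}
Take expectations, average over $t<T$ and apply Lemma~\ref{lem:est}:
\[
\nm{\nabla f(\bar\bx_t)}^2\le\frac{2\E[f(\bar\bx_0)-f(\bar\bx_T)]}{\alpha T}
+\frac{2\E\|\bar\be_0\|^2}{\beta T}+\frac{3\sigma}{2\beta}R^2-\frac34V^2 .
\]
By \eqref{eq:loop}, $R\le\frac87(\beta\bar\nu+\alpha LV+2I)$. Since $(\frac87)^2\le\frac43$ and
$(p+q+s)^2\le2p^2+4q^2+4s^2$,
\[
\frac{3\sigma}{2\beta}R^2\le4\sigma\beta\bar\nu^2+\frac{8\sigma\alpha^2L^2}\beta V^2
+\frac{32\sigma}\beta I^2 .
\]
The terms in $V^2$ have a nonpositive sum, because \eqref{eq:steps} gives
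\begin{equation}\label{eq:small}
\frac{\sigma\alpha^2L^2}\beta=\frac{4\alpha^2L^2}{3n\beta}+\frac{\alpha^2L^2}3
\le\frac1{36}+\frac1{48}<\frac1{20}.
\end{equation}
Finally, $\gamma\le2\delta/(1-\delta^2)$ shows that $32\sigma I^2/\beta$ is at most the last term
of \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

We first check that $\phi_s=y_s/n$, as found in \cite{ll}. Let $a_s$ be the $j$th unit vector of
$\R^n$ and let $a_{t+1}=W^{(t)}a_t$ for $t\ge s$. The defining relation of $\phi_t$ says that
$\sum_i\phi^i_ta^i_t/y^i_t$ is constant in $t$. It starts at $\phi^j_s/y^j_s$. It tends to $1/n$,
since Lemma~\ref{lem:mix} gives $a^i_t/y^i_t\to1/n$ for each $i$. Thus $\phi_s=y_s/n$, and so
$\phi_m=dn\kappa$ and $H_\phi=H$.

Since $\min_i\phi^i_{t+1}\le1/n\le\max_i\phi^i_t$, the $\delta$ in \eqref{eq:theirs} satisfies
$0<1-\delta^2\le n^{-2(n+2)}\le1/(\kappa n^3)$. It is therefore a contraction factor. Next,
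$\phi_m(n+1)\ge6$ and $1-\delta^2\le2(1-\delta)$, so the hypotheses give
\[
\alpha\le\frac{(1-\delta)^2}{12\sqrt{12}\,\kappa\delta^2L},\qquad \alpha L<\frac1{\sqrt{48}} .
\]
As $12\sqrt{12}>40$, condition \eqref{eq:steps} holds.

The first three terms of \eqref{eq:main} are at most the first three terms of the claimed bound.
The remaining terms of the claimed bound are nonnegative, and one of them is
\[
\frac{16\delta^2\alpha^2L^2\phi_m(n+1)}{(1-\delta^2)^4}\cdot\frac{48}{\beta n^2}\cdot
\frac{1-\delta^2}TH
=\frac{d(n+1)}n\cdot\frac{768\,\kappa\delta^2\alpha^2L^2H}{(1-\delta^2)^3\beta T}.
\]
This is at least the last term of \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

The parameters satisfy \eqref{eq:steps}. Put $\Delta=f(\bar\bx_0)-f^*$ and note that
$\E\|\bar\be_0\|^2\le\bar\nu^2/(nb)$. The first three terms of \eqref{eq:main} are at most
\[
\frac{14L\Delta}{(nT)^{2/3}}+\frac{2\Delta}{\bar\alpha T},\qquad
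\frac{2\bar\nu^2}{(nT)^{2/3}},\qquad
\frac{16\bar\nu^2}{3(nT)^{2/3}}+\frac{4n^{2/3}\bar\nu^2}{3T^{4/3}} .
\]
The fourth is $\cO(1/T)$, because $\sigma\alpha^2L^2/\beta<1/20$ by \eqref{eq:small} and
$H\le\bar\nu^2+\frac1n\sum_i\|\nabla f_i(\bar\bx_0)\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Let $\rho=1-\alpha\mu/4$, so that $\rho\ge(1+\delta)/2$ and $\rho\ge1-\beta/2$. In the definitions
of $\nm{\cdot}$ and $C$, and hence of $V$ and $R$, replace the weight $1/T$ of time $t$ by
\[
\omega_t=\rho^{-t}\Big/\sum_{s=0}^{T-1}\rho^{-s}.
\]
These weights increase with $t$ and sum to one over $t<T$, so \eqref{eq:r} still holds. Since
$\omega_{t+k}=\rho^{-k}\omega_t$, the geometric series behind \eqref{eq:filter} and \eqref{eq:e}
become
\[
\sum_{k\ge1}\Big(\frac\delta{\sqrt\rho}\Big)^k=\frac\delta{\sqrt\rho-\delta}\le2\gamma,\qquad
\sum_{k\ge1}\frac{(1-\beta)^{k-1}}{\rho^k}=\frac1{\rho-1+\beta}\le\frac2\beta .
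\]
Write $K_1,K_2,K_3$ for constants independent of $T$. Lemma~\ref{lem:net} and \eqref{eq:e} now read
\[
LC\le K_1\sqrt{\omega_0}+4\theta\nm{\bv_{t+1}-\bv_t},\qquad
\nm{\be_t}^2\le\min\Big\{1,\frac{2\omega_0}\beta\Big\}\E|\be_0|^2+\frac{2R^2}\beta .
\]
The rest of the proof of Lemma~\ref{lem:est} then gives
\[
\nm{\bv_{t+1}-\bv_t}\le(1+\sqrt3)R\le3R,\qquad
\nm{\bar\bv_t-\nabla f(\bar\bx_t)}^2\le K_2\omega_0+\frac{3\sigma}\beta R^2 .
\]
As $\theta\le1/120$, we obtain $R\le\beta\bar\nu+\alpha LV+2K_1\sqrt{\omega_0}+R/5$, and hence
$R^2\le5(\beta^2\bar\nu^2+\alpha^2L^2V^2+4K_1^2\omega_0)$. By \eqref{eq:small},
$15\sigma\alpha^2L^2/\beta\le\frac34$, so
\[
\nm{\bar\bv_t-\nabla f(\bar\bx_t)}^2-\tfrac34V^2\le15\sigma\beta\bar\nu^2+K_3\omega_0 .
\]
Assumption~\ref{a4} gives
$f(\bar\bx_t)-f^*-\frac\alpha2\|\nabla f(\bar\bx_t)\|^2\le\rho(f(\bar\bx_t)-f^*)$. Unrolling
\eqref{eq:descent} therefore yields
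\[
\E f(\bar\bx_T)-f^*\le\rho^T(f(\bar\bx_0)-f^*)
+\frac{\alpha\rho^{T-1}}{2\omega_0}\big(15\sigma\beta\bar\nu^2+K_3\omega_0\big).
\]
The theorem follows from $\rho^{T-1}/\omega_0\le1/(1-\rho)=4/(\alpha\mu)$. \qed

\medskip\noindent\emph{Comparison with \cite[Theorem~2]{chv}.} With $\delta$ from
\eqref{eq:theirs}, the hypotheses of that theorem imply $\alpha\mu\le1-\delta^2$,
$\alpha\mu\le2\beta$, $576L^2\alpha^2\le\beta<1$ and
\[
\alpha\le\frac{(1-\delta^2)^2}{24\,\kappa\delta^2L\sqrt{72\phi_m(n+1)}}
\le\frac{(1-\delta)^2}{120\,\kappa\delta^2L}.
\]
So Theorem~\ref{thm:pl} applies, and it gives the same rate $1-\alpha\mu/4$. The steady-state
bound in \cite{chv} is a sum of nonnegative terms, one of which is $72\beta\bar\nu^2/\mu$. It is
therefore at least $30\sigma\beta\bar\nu^2/\mu$.

\begin{thebibliography}{99}\small

\bibitem{alg} S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks: one-step
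Lyapunov analysis. arXiv:2608.16271, 2026.

\bibitem{chv} Y.~Chen, A.~Hashemi and H.~Vikalo. Accelerated distributed stochastic non-convex
optimization over time-varying directed networks. arXiv:2410.08508, 2024.

\bibitem{co} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019.

\bibitem{dxt} S.~Dong, W.~Xia and H.~Tao. Accelerated Push--Pull with local updates for
decentralized stochastic optimization. arXiv:2610.35275, 2026.

\bibitem{kdg} D.~Kempe, A.~Dobra and J.~Gehrke. Gossip-based computation of aggregate information.
In \emph{FOCS}, 2003.

\bibitem{page} Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik. PAGE: a simple and optimal
probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.

\bibitem{ll} Y.~Lin and J.~Liu. An analysis tool for push-sum based distributed optimization.
arXiv:2304.09443, 2023.

\bibitem{nnn} A.~Nedi\'c, D.~T.~A. Nguyen and D.~T. Nguyen. AB/Push-Pull method for distributed
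optimization in time-varying directed networks. arXiv:2209.06974, 2022.

\bibitem{no} A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed
graphs. \emph{IEEE Trans. Automat. Control} 60, 2015.

\bibitem{nos} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed
optimization over time-varying graphs. \emph{SIAM J. Optim.} 27, 2017.

\bibitem{ss} G.~Scutari and Y.~Sun. Distributed nonconvex constrained optimization over
time-varying digraphs. \emph{Math. Program.} 176, 2019.

\bibitem{tppn} Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan and L.~M. Nguyen. A hybrid stochastic
optimization framework for composite nonconvex optimization. \emph{Math. Program.} 191, 2022.

\bibitem{whay} F.~Wang, Y.~He, S.~Alghunaim and K.~Yuan. On the limits of stochastic Push-Pull
over time-varying digraphs. arXiv:2610.32422, 2026.

\bibitem{xkk} R.~Xin, U.~A. Khan and S.~Kar. A hybrid variance-reduced method for decentralized
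stochastic non-convex optimization. In \emph{ICML}, 2021. arXiv:2102.06752.

\end{thebibliography}
\end{document}
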